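# A Short Proof of Freedman's Theorem on the Failure of Bernstein-von Mises

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider infinitely many normal means, with a normal prior whose variances decay like a power. Freedman (1999) showed that the squared error of the Bayes estimate has different limiting behavior under the posterior and under repeated sampling, for almost every parameter drawn from the prior. This note gives a short proof of his theorem, with the same hypotheses and constants. There is one lemma, in which the squared standardized parameters serve as the step lengths of a Riemann sum. The lemma yields the asymptotic variances, and it also verifies Lyapunov's condition for the three normal limits in the theorem.

## 1. Introduction

In a regular model of fixed dimension, a credible set computed from a large sample is also an approximate confidence set of the same level. This follows from the Bernstein-von Mises theorem. Cox (1993) found that the agreement can break down in nonparametric regression, and Freedman (1999) described the breakdown exactly for a sequence of normal means. The sampling distribution of the squared error is narrower than its posterior distribution, and its center keeps drifting to either side by arbitrarily many standard deviations.

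Later work has mostly concerned the reach of this phenomenon. Johnstone (2010) gives simple examples in which the dimension is finite and grows with the sample size. Leahu (2011) revisits the infinite sequence model and examines when positive results are possible. Knapik, van der Vaart and van Zanten (2011) relate coverage to the smoothness of the prior and of the truth. Castillo and Nickl (2013) recover a Bernstein-von Mises theorem in weaker norms. The present note returns to Freedman's original statement and simplifies the proof.

The model, the prior and the rates are as follows. The notation $a_n\approx b_n$ means $a_n/b_n\to1$.

(1) The data are $Y_i=\beta_i+\epsilon_i$ for $i=1,2,\ldots$, where $\beta\in\ell_2$ and the $\epsilon_i$ are independent $N(0,\sigma_n^2)$.

(2) Under the prior, the $\beta_i$ are independent $N(0,\tau_i^2)$ with $\tau_i>0$, and $\beta$ is independent of $\epsilon$.

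(3) $\sigma_n^2=1/n$ and $\tau_i^2\approx A/i^\alpha$, for constants $A>0$ and $\alpha>1$.

Put
$$w_i=\frac{n\tau_i^2}{1+n\tau_i^2},\qquad \hat\beta_i=w_iY_i,\qquad T_n=\sum_i(\hat\beta_i-\beta_i)^2,$$
and standardize by
$$\xi_i=\sqrt n\,\epsilon_i,\qquad \zeta_i=\beta_i/\tau_i,\qquad \eta_i=\sqrt{w_i}\,\xi_i-\sqrt{1-w_i}\,\zeta_i. \tag{4}$$
The dependence of $w_i$, $\xi_i$ and $\eta_i$ on $n$ is suppressed; $\zeta_i$ does not depend on $n$. A subscript $\beta$ on a probability or moment means that $\beta$ is held fixed.

**Proposition 1.** Assume (1) and (3).

(a) $\sqrt n(\hat\beta_i-\beta_i)=\sqrt{w_i}\,\eta_i$, so $nT_n=\sum_i w_i\eta_i^2$.

(b) Under (2), the $\eta_i$ are independent $N(0,1)$, and are independent of $Y$. In particular, $\hat\beta$ is the posterior mean.

(c) For fixed $\beta$, the $\eta_i$ are independent, with
$$E_\beta\,\eta_i^2=1+(1-w_i)(\zeta_i^2-1),\qquad \operatorname{var}_\beta\eta_i^2=2w_i^2+4w_i(1-w_i)\zeta_i^2.$$

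**Proof.** The identity $n\tau_i^2=w_i/(1-w_i)$ gives (a). It also gives
$$\sqrt{n(1-w_i)}\,Y_i=\sqrt{1-w_i}\,\xi_i+\sqrt{w_i}\,\zeta_i.$$
This variable and $\eta_i$ come from $(\xi_i,\zeta_i)$ by a rotation, which proves (b). For (c), the square of an $N(\mu,\sigma^2)$ variable has mean $\sigma^2+\mu^2$ and variance $2\sigma^4+4\sigma^2\mu^2$. QED

The theorems involve the following quantities:
$$C_n=\frac1n\sum_i w_i,\qquad D_n=\frac2{n^2}\sum_i w_i^2,\qquad F_n=\frac2{n^2}\sum_i w_i^2(1-w_i)^2,$$
$$G_n(\beta)=\frac1{n^2}\sum_i\big[2w_i^4+4w_i^3(1-w_i)\zeta_i^2\big],\qquad U_n(\beta)=\frac1{n\sqrt{F_n}}\sum_i w_i(1-w_i)(\zeta_i^2-1).$$
These series converge absolutely for every $\beta\in\ell_2$, because $w_i\le n\tau_i^2$ and $w_i\zeta_i^2\le n\beta_i^2$.

The next four results are numbered as in Freedman (1999). Theorem 2 is the central one, and Theorem 3 is the resulting failure of Bernstein-von Mises.

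**Theorem 1. For the Bayesian.** Under (1)–(3), $T_n$ is independent of $Y$. The variable $Z_n=(T_n-C_n)/\sqrt{D_n}$ has mean 0 and variance 1, and tends in law to $N(0,1)$. Moreover, $C_n\approx Cn^{-1+1/\alpha}$ and $D_n\approx Dn^{-2+1/\alpha}$, where
$$C=A^{1/\alpha}\int_0^\infty\frac{du}{1+u^\alpha},\qquad D=2A^{1/\alpha}\int_0^\infty\frac{du}{(1+u^\alpha)^2}.$$

**Theorem 2. For the frequentist.** Under (1) and (3), for each fixed $\beta\in\ell_2$,
$$T_n=C_n+\sqrt{F_n}\,U_n(\beta)+\sqrt{G_n(\beta)}\,V_n(\beta,\epsilon), \tag{5}$$
where $E_\beta V_n=0$ and $\operatorname{var}_\beta V_n=1$. Under the prior (2), $U_n$ has mean 0 and variance 1, and tends in law to $N(0,1)$. Its scale factor satisfies
$$F_n\approx Fn^{-2+1/\alpha},\qquad F=2A^{1/\alpha}\int_0^\infty\frac{u^{2\alpha}}{(1+u^\alpha)^4}\,du. \tag{6}$$
For every $\beta$ outside a set of prior probability 0,
$$G_n(\beta)\approx Gn^{-2+1/\alpha},\qquad G=2A^{1/\alpha}\int_0^\infty\frac{1+2u^\alpha}{(1+u^\alpha)^4}\,du, \tag{7}$$
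and
$$V_n(\beta,\cdot)\to N(0,1)\text{ in law}. \tag{8}$$

**Corollary 1.** For prior-almost every $\beta$, each real number is a limit point of the sequence $U_n(\beta)$. In particular, $\limsup_nU_n(\beta)=\infty$ and $\liminf_nU_n(\beta)=-\infty$.

These three results are proved in Section 2.

**Theorem 3. For the frequentist.** Assume (1) and (3), and compute the posterior from (2). The following hold for prior-almost every $\beta$.

(a) The ratio of the sampling variance of $T_n$ to its posterior variance tends to $G/D<1$.

(b) The sampling mean of $T_n$ minus its posterior mean, divided by $n^{-1+1/(2\alpha)}$, has lim sup $+\infty$ and lim inf $-\infty$.

**Proof.** The ratio in (a) is $G_n(\beta)/D_n$. Adding the integrands in (6) and (7) gives $F+G=D$, and $F>0$. The difference in (b) is $\sqrt{F_n}\,U_n(\beta)$, so (6) and Corollary 1 apply. QED

The effort in Freedman's proof goes into (7) and (8), which must hold along the whole sequence of $n$'s for a single draw of $\beta$. He begins with two lemmas on deterministic sums. For (7), he proves an exponential inequality for weighted chi-squares and sums the resulting probabilities over $n$. His central limit lemma covers $Z_n$ and $U_n$ but does not apply to $V_n$. For (8), he therefore bounds the growth of the $\zeta_i$, estimates the largest coefficients, and splits the Lindeberg sum into four series.

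All of these steps are replaced here by one lemma and one inequality, (12) below. Randomness in $\beta$ is removed from (7) and (8) at the outset, by two averages that do not involve $n$. The squares $\eta_i^2$ are kept whole, so their linear and quadratic parts need no separate tail estimates.

## 2. Complements and details

Three textbook results will be used (Billingsley, 1995, Sections 22 and 27).

- *The strong law.* Averages of independent, identically distributed, integrable variables converge almost surely to their mean. The elementary case with finite fourth moments is enough here.
- *The zero-one law.* A tail function of an independent sequence is almost surely constant.
- *Lyapunov's theorem.* For each $n$, let $\sum_iX_{ni}$ be a sum of independent nonnegative variables, with finite mean and with variance $s_n^2\in(0,\infty)$. If $\sum_iEX_{ni}^3=o(s_n^3)$, the standardized sum tends in law to $N(0,1)$.

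Lyapunov's theorem is usually stated for finite sums and centered moments. To get the form above, use $E|X-EX|^3\le8E|X|^3$, and discard from the $n$th sum a tail of variance less than $s_n^2/n$.

Write $m=(An)^{1/\alpha}$.

**Lemma 1.** Assume (3). Let $x_i\ge0$ be numbers with $(x_1+\cdots+x_k)/k\to c$, where $0<c<\infty$. Let $p$ be a polynomial with $p(0)=0$. Then, as $n\to\infty$,
$$\frac1m\sum_{i=1}^\infty p(w_i)\,x_i\to c\int_0^\infty p\Big(\frac1{1+u^\alpha}\Big)\,du. \tag{9}$$

**Proof.** By scaling, take $c=1$. Partition $(0,\infty)$ into consecutive half-open intervals of lengths $x_1,x_2,\ldots$. For $t$ in the $i$th interval, put $r(t)=t^\alpha\tau_i^2/A$. Both endpoints of that interval are $\approx i$, so $r(t)\to1$ as $t\to\infty$. Since $r$ is also bounded on bounded sets, $r\le K$ for some constant $K$.

If $mu$ lies in the $i$th interval, then $n\tau_i^2=r(mu)/u^\alpha$. The set of such $u$ has length $x_i/m$. Hence
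$$\frac1m\sum_{i=1}^\infty p(w_i)\,x_i=\int_0^\infty p\Big(\frac{r(mu)}{r(mu)+u^\alpha}\Big)\,du. \tag{10}$$
We have $|p(w)|\le\text{const.}\,w$ on $[0,1]$. So the integrand is dominated by a constant times $K/(K+u^\alpha)$, which is integrable because $\alpha>1$. Let $m\to\infty$ and use dominated convergence. QED

**Proof of Theorems 1 and 2.** *Moments.* By Proposition 1(a) and (b), under the prior $T_n$ is independent of $Y$, with mean $C_n$ and variance $D_n$. The $\zeta_i$ are then independent $N(0,1)$, so $U_n$ has mean 0 and variance 1. By Proposition 1(a) and (c),
$$E_\beta T_n=C_n+\sqrt{F_n}\,U_n(\beta),\qquad \operatorname{var}_\beta T_n=G_n(\beta).$$
This gives (5), with $V_n=(T_n-E_\beta T_n)/\sqrt{G_n(\beta)}$.

Call $\beta$ *typical* if, as $k\to\infty$,
$$\frac1k\sum_{i=1}^k\zeta_i^2\to1\qquad\text{and}\qquad\frac1k\sum_{i=1}^k\zeta_i^6\ \text{ has a finite limit}. \tag{11}$$
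By the strong law, prior-almost every $\beta$ is typical. We prove (7) and (8) for every typical $\beta$.

*Constants.* Apply Lemma 1 with $x_i=1$, taking $p(w)$ to be $w$, $2w^2$ and $2w^2(1-w)^2$ in turn. This gives the asymptotics of $C_n$, $D_n$ and $F_n$. For $G_n(\beta)$, apply the lemma to $2w^4$ with $x_i=1$, and to $4w^3(1-w)$ with $x_i=\zeta_i^2$. At $w=1/(1+u^\alpha)$, these two polynomials add up to $2(1+2u^\alpha)/(1+u^\alpha)^4$. This proves (7).

*Normality.* Each of $Z_n$, $U_n$ and $V_n$ is a standardized sum of independent terms $X_i$, as follows.

| Variable | $X_i$ | What is random | Variance of $\sum_iX_i$ |
|---|---|---|---|
| $Z_n$ | $w_i\eta_i^2$ | $\xi$ and $\zeta$ | $n^2D_n$ |
| $U_n$ | $w_i(1-w_i)\zeta_i^2$ | $\zeta$ | $n^2F_n$ |
| $V_n$ | $w_i\eta_i^2$ | $\xi$ | $n^2G_n(\beta)$ |

Each of the three variances has just been shown to be asymptotic to a positive multiple of $m$. By (4) and the Cauchy-Schwarz inequality, $\eta_i^2\le\xi_i^2+\zeta_i^2$. So in all three cases,
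$$0\le X_i^3\le w_i^3(\xi_i^2+\zeta_i^2)^3\le4w_i(\xi_i^6+\zeta_i^6). \tag{12}$$
The sixth moment of $N(0,1)$ is 15. Thus $\sum_iEX_i^3\le4\sum_iw_ix_i$, where $x_i=30$ for $Z_n$ and $U_n$, and $x_i=15+\zeta_i^6$ for $V_n$. By Lemma 1 and (11), this bound is $O(m)=o(m^{3/2})$. Lyapunov's theorem now gives all three normal limits. QED

**Proof of Corollary 1.** Fix a rational $x$, and let $L=\liminf_n|U_n-x|$. The coefficient of $\zeta_i^2-1$ in $U_n$ lies between 0 and $1/(n\sqrt{F_n})$, which tends to 0 by (6). Changing finitely many $\zeta_i$ therefore leaves $L$ unchanged. By the zero-one law, $L$ is almost surely constant under the prior. For each $\delta>0$,
$$P\{L\le\delta\}\ge P\{|U_n-x|<\delta\text{ infinitely often}\}\ge\lim_nP\{|U_n-x|<\delta\}>0,$$
because $U_n$ is asymptotically normal. So the constant is 0. Almost surely, then, every rational is a limit point of $U_n$. The set of limit points is closed, so it contains every real number. QED

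**Remarks.**

(i) The decomposition (5) and the use of the zero-one law are Freedman's. He states only the second sentence of Corollary 1; the first comes from a small change in his argument. Proposition 1 is the usual conjugate-normal calculation.

(ii) Lemma 1 is a theorem of Abelian type: convergence of arithmetic means implies convergence of smoother weighted means. That principle is classical, as is its use with the strong law; see Lai (1974) for Cesàro and Abel means of independent variables. Locating $t$ between successive partial sums is the familiar step from renewal theory. The contribution here is the reduction of Freedman's theorem to (10) and (12).

(iii) Condition (11) is an explicit sufficient condition for (7) and (8), and it can be checked for a given parameter. For instance, it holds when $\beta_i=\pm\tau_i$, with any choice of signs.

(iv) The consequence for coverage can be read off from (5). Fix $0<\gamma<1$ and let $z=\Phi^{-1}(\gamma)$, where $\Phi$ is the standard normal distribution function. By Theorem 1, the credible ball of level $\gamma$ centered at $\hat\beta$ has nonrandom squared radius $C_n+(z+o(1))\sqrt{D_n}$. For typical $\beta$, along a subsequence on which $U_n(\beta)\to x$, the frequentist coverage of this ball tends to
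$$\Phi\Big(\frac{z\sqrt D-x\sqrt F}{\sqrt G}\Big).$$
By Corollary 1, for prior-almost every $\beta$, the limit points of the coverage fill $[0,1]$. The limit point 0 corresponds to the result of Cox (1993).
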